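# THE COST OF AN EXACT SOLUTION PATH FOR COX'S PROPORTIONAL HAZARDS MODEL

Claude

*Autonomous unpublished manuscript*

## Abstract

Least angle regression (LAR) moves from one transition point to the next by solving a linear system. Wu (2012) carried the LAR and the elastic net path over to Cox's model, with a differential equation in place of the linear system. We determine the worst-case price of this replacement. Without a ridge term a single step is NP-hard, even for polynomially bounded integer covariates. So is approximating the CoxLAR estimate to inverse polynomial accuracy, although its path has at most $p$ pieces. With a ridge parameter $\gamma>0$ and covariates of diameter $D$, we compute an elastic net path with $K$ transition points to accuracy $\varepsilon$ in time $1+K+D\gamma^{-1/2}$, up to a factor polynomial in the input length and $\log(1/\varepsilon)$. The exponent $1/2$ cannot be lowered. This holds unconditionally for piecewise polynomial output and, under the strong exponential time hypothesis, even for estimating the maximum of one coefficient. Finally, when case weights and offsets are allowed, a single step is NP-hard in every non-Gaussian generalized linear model with canonical link.

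**Key words and phrases:** Computational complexity; Cox's proportional hazards model; elastic net; LARS; ordinary differential equation; solution path algorithm.

## 1. Introduction

In the proportional hazards model of Cox (1972), a subject with covariates $x\in\mathbb R^p$ has hazard
$$h(y|x)=h_0(y)\exp(x^T\beta).\tag{1.1}$$
Sparse estimates of $\beta$ are usually obtained with the LASSO (Tibshirani (1997)) or the elastic net (Zou and Hastie (2005)). As the penalty varies, these estimates trace a solution path, which shows which risk factors are selected and when.

For least squares, Efron et al. (2004) showed that the exact path is cheap. The LAR takes at most $p$ steps, and each step of the LAR or of its LASSO modification is a matter of linear algebra. Much later work sought the same for likelihood models. Park and Hastie (2007) used a predictor-corrector scheme. Wu (2011, 2012) described the exact path by ordinary differential equations (ODEs), first for generalized linear models and then for (1.1), and Zhou and Wu (2014) treated more general penalties. Wu (2012) remarked that the curved pieces make the method harder to implement, but gave no bound on its cost. Can the exact path be followed at polynomial cost per transition point, as it can for least squares?

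In this work we show that it cannot, unless P = NP, and that the ridge term in Wu's formulation removes the obstruction at a rate that we identify. We construct survival data for which $p-1$ predictors enter one at a time and it is NP-hard to decide whether the last one enters above a given penalty level. With ridge parameter $\gamma>0$, on the other hand, the total extra cost of all curved pieces of the elastic net path is $\gamma^{-1/2}$, up to polynomial factors, and this exponent is sharp. Once case weights and offsets are allowed, the hardness extends to every canonical generalized linear model except the Gaussian one.

Earlier lower bounds for regularization paths rest on having many transition points. Gärtner, Jaggi, and Maria (2012) and Mairal and Yu (2012) built piecewise linear paths with exponentially many pieces. Sharma (2026) used such a path, with exponentially separated entries, to show that tuning the least squares LASSO by validation is NP-complete. These problems are all polynomial in the number of pieces. Ours is hard within one piece. The idea of letting one scalar parameter run through all candidate solutions of a hard problem also appears in Disser and Skutella (2019) and Sugishita and Carvalho (2025). Smooth paths with exponentially many turns are known for interior point methods (Allamigeon et al. (2018)).

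Earlier upper bounds either are polynomial in the inverse accuracy or need a smooth path. Grid methods use $O(\varepsilon^{-1/2})$ fits for error $\varepsilon$ in the objective (Mairal and Yu (2012), Ndiaye et al. (2019)). For smooth penalties, Liu and Grigas (2023) reach gradient error $\varepsilon$ with $O(\varepsilon^{-1/2})$ Hessian evaluations. Dong, Grigas, and Gupta (2025) obtain a cost polynomial in $\log(1/\varepsilon)$ when the whole path is analytic, with constants that depend on its domain of analyticity. Our bound allows transition points, needs no nondegeneracy condition, and is explicit in $\gamma$.

Section 2 states the results and the algorithm. Section 3 collects the properties of solution paths that we use, and Section 4 constructs the hard examples. Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2. Complexity of CoxLARS

Let the data be $\{(x_i,y_i,\delta_i),\ i=1,\dots,n\}$, with observed times $y_i$, failure indicators $\delta_i$, and risk sets $R_i=\{j:y_j\ge y_i\}$. Write $\|\cdot\|$ for the Euclidean norm. The negative log partial likelihood and its ridge version are
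$$\ell(\beta)=\sum_{i=1}^n\delta_i\log\sum_{j\in R_i}\exp\{(x_j-x_i)^T\beta\},\qquad L(\beta)=\ell(\beta)+\frac\gamma2\|\beta\|^2.\tag{2.1}$$
Thus $\ell\ge0$ and $\ell(0)\le n\log n$. Let $b=\nabla L$ and $M=\nabla^2L$, and call $b_j$ the score of predictor $j$. We only consider problems in which $M$ is positive definite. The CoxEN path, called CoxLASSO when $\gamma=0$, is
$$\hat\beta(\lambda)=\operatorname*{argmin}_\beta\{L(\beta)+\lambda\|\beta\|_1\}.\tag{2.2}$$
It vanishes for $\lambda\ge\lambda_{\max}=\|b(0)\|_\infty$. Its transition points are the $\lambda>0$ near which its sign vector is not constant. On a piece with active set $\mathcal A$ and signs $s$,
$$b_{\mathcal A}(\beta)=-\lambda s,\qquad\beta_{\mathcal A^c}=0,\qquad\frac{d\beta_{\mathcal A}}{d\lambda}=-M_{\mathcal A,\mathcal A}(\beta)^{-1}s.\tag{2.3}$$
This is the ODE of Wu (2012), whose index is $-\lambda$. The CoxLAR(-ridge) path follows (2.3) as $\lambda$ decreases, adds predictor $j$ when $|b_j|$ reaches $\lambda$, and never removes a predictor. CoxLARS refers to all these paths.

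A solution of (2.3) at $\lambda'$ continues uniquely to every $\lambda\in(0,\lambda']$. Indeed, on the active coordinates $L+\lambda s^T\beta_{\mathcal A}$ is a convex combination of the coercive function $L+\lambda's^T\beta_{\mathcal A}$ and of $L$, which is bounded below.

All inputs are rational, and time means bit operations. Given $\lambda_0\ge0$, let $K$ be the number of transition points of $\hat\beta$ above $\lambda_0$. An *$\varepsilon$-path* is a piecewise polynomial map $P$ with $\|P(\lambda)-\hat\beta(\lambda)\|\le\varepsilon$ on $[\lambda_0,\lambda_{\max}]$. Let $D$ be the least positive integer with $\|x_i-x_j\|\le D$ for all $i,j$.

### 2.1. One step is NP-hard

A $k$-CNF formula is a conjunction of distinct nonempty clauses, each a disjunction of at most $k$ literals.

**Theorem 1.** *Fix integers $k\ge3$ and $r\ge2$. There is a constant $C$ such that, for all large $m$, any $k$-CNF formula in $rm$ variables can be converted in polynomial time into survival data with the following properties. There are $p=4m+4$ predictors and $n\le m^C$ subjects, the covariates are integers bounded by $m^C$, and $\nabla^2\ell$ is positive definite. With $\lambda_*=1/(2m+6)$, for every $0\le\gamma\le2^{-(2r+13)m}$:*

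*(a) The CoxLAR(-ridge) path and $\hat\beta$ share their first $p-1$ transition points. These exceed $\lambda_*$, and predictors $1,\dots,p-1$ enter at them one at a time.*

*(b) If the formula is unsatisfiable, neither path has another transition point in $[\lambda_*,\infty)$, so the $p$th coefficient is zero there. On the last piece, the difference of two coefficients passes between $-m^{-C}$ and $m^{-C}$ at least $2^{rm}$ times.*

*(c) If the formula is satisfiable, both paths have another transition point above $\lambda_*$. Moreover $\max_{\lambda\ge\lambda_*}\hat\beta_p(\lambda)\ge m^{-C}$, and the CoxLAR(-ridge) estimate at $\lambda_*$ has $p$th coefficient at most $-m^{-C}$.*

**Corollary 1.** *Suppose P $\ne$ NP. Let $\gamma=0$ and let the covariates be integers written in unary.*

*(i) Given the order of the entries so far, one cannot decide in polynomial time whether the next transition point of CoxLAR, or of CoxLASSO, exceeds a given $\lambda$.*

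*(ii) The CoxLAR estimate at a given $\lambda$ cannot be computed within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

*(iii) An $\varepsilon$-path cannot be computed in time polynomial in the input length, $K$, and $1/\varepsilon$.*

**Remark 1.** For least squares the LAR is the simpler relative of the LASSO. Here the order is reversed. For any $\gamma>0$ written in binary, $\hat\beta(\lambda)$ solves a strongly convex program and can be approximated in polynomial time. By Theorem 1, approximating the CoxLAR-ridge estimate at the same $\lambda$ and $\gamma$ is NP-hard.

### 2.2. An algorithm for the elastic net path

Let $\gamma>0$, $0<\varepsilon<1$, and $\lambda_0<\lambda_{\max}$. Put
$$\Lambda=nD^2+\gamma,\qquad\tau=\frac{\varepsilon\gamma}{2p\Lambda},\qquad N=\lceil\log_2(16D/\tau)\rceil.$$
Write $\operatorname{soft}(\cdot,u)$ for coordinatewise soft thresholding at level $u$. The algorithm interpolates the path, certifies the interpolant on a whole interval, and bisects when the certificate fails. It never has to decide a tie.

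**Algorithm 1.** Start with $[\lambda_0,\lambda_{\max}]$. Process an interval $\{\lambda=c+at:-1\le t\le1\}$ as follows.

1. If $a\le\varepsilon\gamma/(2p)$, output a constant within $\varepsilon/2$ of $\hat\beta(c)$ and stop.
2. Compute $\hat\beta$ within $60^{-N}$ at the nodes $t=-1+2i/N$, $0\le i\le N$. Let $P(t)=\sum_{i=0}^NP_it^i$ interpolate these values. Let $G(t)$ interpolate the values of $\nabla\ell(P(t))$, computed to the same accuracy.
3. Output $P$ if $\|P_i\|\le10^{-i}/(8D)$ for all $i\ge1$ and
$$\Big\|P-\operatorname{soft}\Big(P-\frac{G+\gamma P}\Lambda,\ \frac{c+at}\Lambda\Big)\Big\|_\infty\le\tau\quad\text{for all }t\in[-1,1].\tag{2.4}$$
Otherwise process the two halves of the interval.

**Theorem 2.** *For all data and all $\gamma>0$, Algorithm 1 returns an $\varepsilon$-path after processing at most*
$$1+2N\Big\{1+K+368D\sqrt{N\ell(0)/\gamma}\Big\}$$
*intervals. Its running time is at most $1+K+D\gamma^{-1/2}$ times a polynomial in the input length, with $\gamma$ and $\varepsilon$ written in binary.*

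So a ridge parameter of inverse polynomial size restores polynomial cost per transition point for polynomially bounded covariates. The dependence on $\gamma$ cannot be improved. Recall the strong exponential time hypothesis (SETH; Impagliazzo and Paturi (2001)): there is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas in $V$ variables can be decided in time $O(2^{(1-\delta)V})$.

**Theorem 3.** *Let $0<\delta<1/2$.*

*(a) There are problems with $\gamma\to0$, and with $n,p,D,K,1/\varepsilon$ bounded by a power of $\log(1/\gamma)$, for which every $\varepsilon$-path satisfies $\sum_{\rm pieces}(\mathrm{degree}+1)\ge\gamma^{-1/2+\delta}$.*

*(b) Under SETH, no algorithm estimates $\max_{\lambda\ge\lambda_0}\hat\beta_p(\lambda)$ within $\varepsilon$, for all data and $0<\gamma\le1$, in time $\gamma^{-1/2+\delta}$ times a polynomial in $K$, $D$, $1/\varepsilon$, and the input length.*

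Part (a) applies, for example, to the polynomial interpolants of a Runge-Kutta method, whatever its rule for step sizes. Part (b) shows that the cost does not come merely from writing the path down.

### 2.3. Generalized linear models

Definitions (2.2) and (2.3) also apply, as in Wu (2011), to
$$L(\beta)=\sum_{i=1}^nw_i\{\rho(o_i+x_i^T\beta)-y_ix_i^T\beta\}.\tag{2.5}$$
Here the $w_i>0$ are case weights, the $o_i$ are offsets, and all data are rationals written in binary.

**Theorem 4.** *Fix a closed convex function $\rho$ that, on the nonempty interior of its domain, is real analytic, has $\rho''>0$, and is not a polynomial. For (2.5), it is NP-hard to decide whether predictor $p$ enters the LAR path, or the LASSO path, above a given $\lambda_*$. This holds even if predictors $1,\dots,p-1$ are known to enter first, one at a time, with no other transition above $\lambda_*$ before predictor $p$ enters.*

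The only nondegenerate distributions with a polynomial cumulant generating function are Gaussian (Marcinkiewicz (1939)). Theorem 4 therefore covers logistic regression, Poisson regression, and every other non-Gaussian model with canonical link. Our examples use a common response $y$ in the range of $\rho'$. For binary or count data, splitting each observation into two weighted copies gives the same $L$ with integer responses.

## 3. Properties of CoxLARS Paths

We begin with the two lemmas behind Theorem 2. At a point $\lambda\in(0,\lambda_{\max})$ that is not a transition point, put
$$\nu(\lambda)=\{s^TM_{\mathcal A,\mathcal A}(\hat\beta(\lambda))^{-1}s\}^{1/2},\qquad\Gamma(\lambda)=\frac{\sqrt\gamma}{16D\nu(\lambda)}.$$

**Lemma 1.** *Let $\gamma>0$.*

*(a) $\nabla\ell$ is holomorphic, with norm at most $2nD$, on the complex ball of radius $1/(8D)$ about any real point.*

*(b) The piece of $\hat\beta$ through $c$ extends holomorphically to the disc of radius $\Gamma(c)$ about $c$, and stays within $1/(8D)$ of $\hat\beta(c)$ there. At points of that piece in the disc, $\nu(\lambda)\ge\nu(c)/2$.*

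*(c) $\int\lambda\nu(\lambda)^2\,d\lambda\le\ell(0)$, the integral being over all pieces.*

The proof uses a complex form of the Hessian comparisons of Bach (2010) and Huang et al. (2013). Counting steps by an integral along the path is an idea from interior point methods (Sonnevend, Stoer, and Zhao (1991)).

**Lemma 2.** *Let $1\le t_0\le10$, and let $f$ be holomorphic with $\|f\|\le f_{\max}$ on $|t|<2t_0+3$. If $P$ has degree at most $N$ and is within $60^{-N}$ of $f$ at the nodes of Algorithm 1, then $\|P-f\|\le(f_{\max}+1)2^{-N}$ on $|t|\le t_0$.*

For the lower bounds we must place a complicated curve inside one piece without creating transition points. We do this by pairing predictors. The penalty acts on the sum of two positive coefficients, which leaves their difference free to move.

Take coefficients $\alpha_q,\alpha_q',\dots,\alpha_1,\alpha_1',\alpha_0$, in this order, and constants $A_0>0$ and $A_1=\dots=A_q=A>0$. Suppose that
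$$L=H(\sigma)+F(z),\qquad\sigma_j=\alpha_j+\alpha_j',\qquad z_j=A_j(\alpha_j-\alpha_j'),\qquad0\le j\le q,\tag{3.1}$$
where $\alpha_0'\equiv0$. Write $\pi_j=-\partial_jH$. Let $\zeta_j(u)$ be the minimizer of $F$ subject to $z_j=u$ and $z_i=0$ for $i<j$. Fix $0<\eta<\lambda_*$. Call $\sigma$ *admissible* if it comes from a solution of (2.2) with $\lambda\ge\lambda_*$ and nonnegative coefficients. We use four conditions.

- **(C1)** $H$ and $F$ are smooth and bounded below, with positive definite Hessians. The off-diagonal entries of $\nabla^2H$ are nonpositive.
- **(C2)** There are $u_0=4$ and $u_1,\dots,u_q\in(0,4]$ with $\zeta_j(u_j)=\zeta_{j-1}(0)$ for $j\ge1$. The arcs $\{\zeta_j(u):0\le u\le u_j\}$ exist and lie in $[-4,4]^{q+1}$, and $\max_iA_i|\partial_iF|\le\eta$ on them.
- **(C3)** If $\sigma$ is admissible and $\sigma_i=0$, then $\pi_i\ge0$, and $\pi_j\ge\pi_i+3\eta$ for each $j>i$ with $\sigma_j\le5/A$.
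- **(C4)** Let $\sigma$ be admissible. If all $\pi_j\le\lambda_*+\eta$, then $A_0\sigma_0\ge1$. If all $\pi_j\ge\lambda_*-\eta$, then $A_0\sigma_0\le3$.

**Lemma 3.** *Under (C1)–(C4), the LAR and LASSO paths of (3.1) agree on $[\lambda_*,\infty)$. They have exactly $2q+1$ transition points there, all above $\lambda_*$. The coefficients enter one at a time, in the stated order, and stay positive. The vector $z$ stays on the arcs in (C2). On the last piece $z=\zeta_0(z_0)$, and $z_0$ increases from $0$ to a value in $[1,3]$ as $\lambda$ decreases to $\lambda_*$.*

The curve $\zeta_0$ will run through all truth assignments. Let $d=2^r\ge4$, and define $d$ disjoint *cells*
$$I_j=[-1+2j/d,\ -1+(2j+1)/d],\qquad0\le j<d.$$
The next lemma is the usual horseshoe argument for composed sawtooth maps; compare Telgarsky (2016).

**Lemma 4.** *Let $v_0,\dots,v_m$ be continuous functions from an interval to $[-4,4]$, with $v_0$ running monotonically from $0$ to at least $1$. Suppose that, for $1\le i\le m$,*
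$$v_i\ge1\ \text{ if }dv_{i-1}\text{ is an even integer},\qquad v_i\le-1\ \text{ if }dv_{i-1}\text{ is an odd integer}.\tag{3.2}$$
*Then $(v_0,\dots,v_m)$ meets every box $I_{d-1}\times I_{j_1}\times\dots\times I_{j_m}$. Also, $v_m$ passes between $-1$ and $1$ on $d^m$ intervals with disjoint interiors.*

## 4. Hard Examples

Both examples read a formula from $v=(v_0,\dots,v_m)\in[-4,4]^{m+1}$ in the same way. Split the $rm$ Boolean variables into $m$ blocks of size $r$, and label the cells by the assignments to a block.

For a variable $X$ in block $i$, choose continuous functions $\phi_X,\phi_{\neg X}$ of $v_i$, with values in $[0,1]$ and $\max(\phi_X,\phi_{\neg X})\equiv1$. Require each to vanish on the cells where its literal is true. This is possible because the cells are closed and disjoint. The *factors* of a clause are the functions of its literals. Add an extra clause with one continuous factor $\phi_0(v_0)\in[0,1]$, equal to $0$ on $I_{d-1}$ and to $1$ on $\{0\}\cup[1,4]$. Only $2r+1$ different functions are needed. They have two properties.

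- **(E1)** For each $v$ there is an assignment such that every original clause it violates has all factors equal to $1$. (Make $X$ false exactly when $\phi_X=1$.)
- **(E2)** A satisfying assignment gives a box as in Lemma 4 on which every clause, including the extra one, has a zero factor. We call it a *satisfying box*.

**Example 1 (Cox's model).** Constants here may depend on $k$ and $r$. For each factor $\phi$, take a polynomial $g$ in $2^{v_i}$, with rational coefficients, that is within $8^{-k}$ of $3\phi$ on $[-4,4]$. Let $t$ be the least integer with $4^t$ at least twice the number of clauses, counting the extra one. Set
$$\Psi=\sum_{\rm clauses}\Big(\prod_{\rm factors}g\Big)^{2t}.$$
A clause whose factors all equal $1$ contributes at least $4^t\ge2$. A clause with a zero factor contributes at most $(8^{-k}4^{k-1})^{2t}\le4^{-t}$. Multiply $\Psi-1$ by twice a common denominator of its coefficients. This gives $U(v)=\sum_lc_l2^{a_l^Tv}$, with integer $c_l$ and $a_l$, such that
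$$\begin{aligned}U&\ge1&&\text{if the formula is unsatisfiable or }v_0\in\{0\}\cup[1,4],\\U&\le-1&&\text{on a satisfying box.}\end{aligned}\tag{4.1}$$
Since $t=O(\log m)$, we have $\|a_l\|_1=O(\log m)$. The number of terms and the $|c_l|$ are $m^{O(1)}$.

Next let $E(u)$ and $O(u)$ be the sums of $2^{10jdu-5j^2}$ over the even and the odd integers $|j|\le4d$, respectively. Put
$$Q(u,v)=E(u)2^{-v}+O(u)2^v,\qquad\mu=80d^2+6,\qquad\kappa=2r+11,\qquad B=(\kappa+1)m.$$
Take $q=2m+1$ and $z=(v_0,\dots,v_m,h_1,\dots,h_m,\theta)$. With one more coefficient $\xi$, define
$$\begin{aligned}S(z,\xi)={}&m^2(2^{\theta-1}+2^{1-\theta})+\sum_{i=1}^m2^{-\kappa i\theta}\big\{\mu2^{h_i}+2^{-\mu h_i}Q(v_{i-1},v_i)\big\}\\&+2^{-B\theta}\sum_l2^{a_l^Tv}e^{c_l\xi}.\end{aligned}\tag{4.2}$$
The first term holds $\theta$ near $1$, so that polynomially bounded covariates produce exponentially small weights. The $i$th term of the next sum makes $v_i$ a sawtooth function of $v_{i-1}$. The variable $h_i$ keeps the expression in braces of nearly constant size. As a result, multiplying the frequency by $d$ costs only a factor $2^\kappa=2^{11}d^2$ in weight, which is the source of the exponent $1/2$. The last sum puts $U$ into the score of $\xi$.

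In (3.1) take $A_0=1/\log2$ and $A=10(q+1)/\log2$. Replace $\alpha_q$ by $\alpha_q+\xi$ in $\sigma_q$ and $z_q$, and let $\beta=(\alpha_q,\alpha_q',\dots,\alpha_0,\xi)$. Then $p=4m+4$ and $\lambda_*=1/(q+5)$. Put $\eta=\lambda_*^2/20$. Let $N_0$ be a fixed integer power of $m$ so large that, for $\xi=0$ and $z\in[-4,4]^q\times[0,2]$,
$$S\le N_0,\qquad A\max_j|\partial_jS|\le\eta N_0/2,\qquad|U|\le\eta N_0.\tag{4.3}$$
Expand the product
$$\Big\{1+\sum_{j=0}^q(j+1)e^{-\sigma_j}\Big\}\cdot2^{80d^2}\{N_0+S(z,\xi)\}=\sum_{i=1}^n\exp(x_i^T\beta),\tag{4.4}$$
repeating each exponential according to its positive integer coefficient. The $x_i$ are integer vectors, and $n$ and their entries are $m^{O(1)}$. Let one subject with $x_i=0$ fail first, and censor the others afterwards. Then $\ell$ is the logarithm of (4.4).

When $\xi=0$, the objective has the form (3.1) up to a constant, with
$$H=\log\Big\{1+\sum_{j=0}^q(j+1)e^{-\sigma_j}\Big\}+\frac\gamma2\sigma_0^2+\frac\gamma4\sum_{j\ge1}\sigma_j^2,\qquad F=\log(N_0+S)+\frac\gamma{4A^2}\sum_{j\ge1}z_j^2.$$

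**Lemma 5.** *For large $m$ and $0\le\gamma\le2^{-B-m}$, the matrix $\nabla^2\ell$ is positive definite and these $H,F$ satisfy (C1)–(C4). On all arcs, $0\le\theta\le1+1/B$. On the arc $\zeta_0$, we have $\theta\ge1-1/B$ and (3.2) holds.*

**Example 2 (generalized linear models).** Take $r=2$ and $k=3$. We use the PCP theorem (Arora et al. (1998)). It gives a $\delta\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses. Call the latter *far from satisfiable*.

Choose a rational $y$ in the range of $\rho'$, and put $\psi(t)=\rho(t)-yt$. Choose rationals $o$ and $h>0$ with $\psi'<0$ on $\mathcal J=[o-h,o+h]$. For the moment, redefine $\psi$ outside a neighborhood of $\mathcal J$ so that it is smooth on $\mathbb R$, bounded below, and has $\psi''>0$.

Consider the functions $\psi'(o'+a^Tv)$ whose argument stays in the interior of $\mathcal J$ on a given cube. Their span is dense in the continuous functions on that cube, by the argument of Leshno et al. (1993). Differentiating in $a$ at $a=0$ puts $\psi^{(j+1)}(o')$ times any monomial of degree $j$ in the closed span, and $\psi^{(j+1)}$ does not vanish identically on $\mathcal J$. Rational parameters and coefficients suffice.

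Put $\chi(u)=2\cos(\pi du)$. Choose rationals $a,W>0$, with $a$ small and $Wa^2\psi''(o)$ near $1$, so that $R(v)=Wa\psi'(o+av)$ satisfies $|R(v)-R(0)-v|\le1/8$ on $[-4,4]$. Choose $\sum_lc_l'\psi'(o_l'+a_l'u)$ within $1/8$ of $-\chi(u)-R(0)$. For a small rational $\epsilon>0$, the function
$$G(u,v)=W\psi(o+av)+\epsilon^{-1}\sum_l\psi(o_l'+a_l'u+\epsilon c_l'v)$$
has all its arguments in $\mathcal J$ on $[-4,4]^2$, and satisfies there
$$|\partial_vG(u,v)-v+\chi(u)|\le3/8.\tag{4.5}$$

Now average the product of the factors over the original clauses, and add $\phi_0(v_0)-\delta/2$. By (E1), the result is at least $\delta/2$ if the formula is far from satisfiable or $v_0=0$. By (E2), it equals $-\delta/2$ on a satisfying box. Each product is one of finitely many functions of at most three coordinates. Replace each product, and $\phi_0-\delta/2$, by a fixed approximant with error at most $\delta/8$. We obtain $U(v)=\sum_lc_l\psi'(o_l+a_l^Tv)$ with
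$$\begin{aligned}U&>0&&\text{if the formula is far from satisfiable or }v_0=0,\\U&<0&&\text{on a satisfying box.}\end{aligned}\tag{4.6}$$

Take $q=m$, $z=v$, $A_0=4/h$, and $A=10m/h$. Fix a rational $w\in(0,1)$ with $w\max_{[-4,4]^2}|\partial_uG|\le1/20$. With $\alpha_q$ again replaced by $\alpha_q+\xi$, set
$$L=\sum_{j=0}^m\psi\Big(o-\frac{jh}m+\sigma_j\Big)+\sum_{i=1}^mw^{m+i}G(v_{i-1},v_i)+w^{3m}\sum_l\psi(o_l+a_l^Tv+c_l\xi).\tag{4.7}$$
For the original $\psi$, this has the form (2.5) up to a constant. The data can be written down in polynomial time, because only finitely many rational constants depend on $\rho$. Let $\lambda_*$ be a fixed rational strictly between $-\psi'(o+3h/4)$ and $-\psi'(o+h/4)$, and let $\eta=h\min_{\mathcal J}\psi''/(6m)$.

**Lemma 6.** *Let $H$ be the first sum in (4.7), and let $F$ be the rest at $\xi=0$. For large $m$, $\nabla^2L$ is positive definite, (C1)–(C4) hold, and (3.2) holds on $\zeta_0$. Along the path of Lemma 3, every argument of $\psi$ lies in $\mathcal J$.*

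## 5. Discussion

For least squares, the number of transition points governs the cost of an exact path. For Cox's model there is a second cost, hidden inside the pieces. It makes a single step NP-hard when $\gamma=0$. For the elastic net path with $\gamma>0$ it is $\gamma^{-1/2+o(1)}$ in the worst case, up to polynomial factors. The ridge term was introduced for statistical reasons, and these results give it a computational role as well.

The lower bounds are worst-case statements. Example 1 is artificial, has a single observed failure, and says nothing about typical data. For least squares, small random perturbations are known to destroy long paths (Li and Singer (2018)). In our examples the last score crosses its threshold by an exponentially small amount, although the coefficient then moves by an inverse polynomial amount. So there is no conflict with grid methods, which only approximate the objective value.

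Theorem 2 concerns the elastic net path. We claim no matching upper bound for CoxLAR-ridge, where an arbitrarily close tie can alter the rest of the path. Algorithm 1 is designed for the proof and has not been tuned for practice. Theorem 1 uses neither case weights nor offsets, but Theorem 4 uses both, and we have not determined for which $\rho$ they can be dropped.

## Appendix

**Proof of Lemma 1.** Fix a risk set, and let $w_j(\beta)=e^{x_j^T\beta}/\sum_le^{x_l^T\beta}$. For real $\beta$ and complex $u$ with $\|u\|\le1/(8D)$, the sum
$$\sum_lw_l(\beta)e^{(x_l-x_j)^Tu}=\frac{w_j(\beta)}{w_j(\beta+u)}$$
is within $e^{1/8}-1<0.14$ of $1$. So $w_j$ is holomorphic there and $|w_j(\beta+u)|\le2w_j(\beta)$. The risk set $R_i$ contributes $\sum_jw_j(x_j-x_i)$ to $\nabla\ell$, which proves (a).

The same risk set contributes $\frac12\sum_{j,l}w_jw_l(x_j-x_l)(x_j-x_l)^T$ to the Hessian. Each product $w_jw_l$ changes by a relative amount at most $0.86^{-2}-1<1/2$. Write $\|u\|_M^2=\bar u^TM(\beta)u$. The Cauchy-Schwarz inequality gives, for complex $u_1,u_2$,
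$$|u_1^T\{M(\beta+u)-M(\beta)\}u_2|\le\tfrac12\|u_1\|_M\|u_2\|_M.\tag{A.1}$$

Take $\beta=\hat\beta(c)$. For $u$ supported on $\mathcal A$, consider the map
$$u\mapsto u-M_{\mathcal A,\mathcal A}(\beta)^{-1}\{b_{\mathcal A}(\beta+u)+\lambda s\}$$
on the ball $\|u\|_M\le\sqrt\gamma/(8D)$. On this ball $\|u\|\le1/(8D)$, so (A.1) shows that the map has Lipschitz constant $1/2$. It moves $0$ by $|\lambda-c|\nu(c)$, which is at most half the radius when $|\lambda-c|\le\Gamma(c)$. Hence it maps the ball into itself.

Its iterates from $0$ are holomorphic in $\lambda$ and converge uniformly. For real $\lambda$ the limit is real, so by strict convexity it is the solution of (2.3). For such $\lambda$, (A.1) gives $M(\beta+u)\preceq\frac32M(\beta)$, and hence $\nu(\lambda)^2\ge\frac23\nu(c)^2$. This proves (b).

By (2.3), $dL(\hat\beta(\lambda))/d\lambda=\lambda\nu(\lambda)^2$ on each piece. The function $L(\hat\beta(\lambda))$ is nondecreasing with values in $[0,\ell(0)]$, which proves (c). ∎

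**Proof of Lemma 2.** Apply Hermite's contour formula on circles with radius tending to $2t_0+3$. On $|t|\le t_0$, the error of exact interpolation is at most
$$\frac{2t_0+3}{t_0+3}\Big(\frac{t_0+1}{2t_0+2}\Big)^{N+1}f_{\max}\le2^{-N}f_{\max}.$$
The absolute values of the Lagrange basis polynomials sum there to at most
$$(t_0+1)^N\Big(\frac N2\Big)^N\sum_{i=0}^N\frac1{i!(N-i)!}\le\{e(t_0+1)\}^N\le30^N.$$
So the errors at the nodes add at most $2^{-N}$. ∎

**Proof of Lemma 3.** The score of $\alpha_j$ is $-\pi_j+A_j\partial_jF$, and that of $\alpha_j'$ is $-\pi_j-A\partial_jF$. Put $f_j(u)=F(\zeta_j(u))$. Then $f_j'(u)=\partial_jF(\zeta_j(u))$, and $f_j''>0$ because it is a Schur complement in a principal submatrix of $\nabla^2F$. For $j\ge1$, (C2) gives $f_j'(u_j)=0$.

Say that the LAR is in phase $(j,1)$ if the active coefficients are $\alpha_j$ and all pairs with index above $j$, each with score $-\lambda$. In phase $(j,2)$, the coefficient $\alpha_j'$ is active too, with the same score. Regard the initial empty set as phase $(q+1,2)$. We show by induction that the phases follow in order, and that $\sigma_j>5/A$ at the end of phase $(j,2)$ for $j\le q$. Throughout, $\lambda\ge\lambda_*$.

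*Motion within a phase.* For an active pair $i$, the two score equations give $\partial_iF=0$ and $\pi_i=\lambda$. So in phase $(j,1)$,
$$z=\zeta_j(A_j\sigma_j),\qquad\pi_j-A_jf_j'(A_j\sigma_j)=\lambda,$$
and in phase $(j,2)$ the vector $z=\zeta_{j-1}(0)$ is constant.

Differentiate the equations for $\pi_j,\dots,\pi_q$. The vector $-d(\sigma_j,\dots,\sigma_q)/d\lambda$ solves a linear system with right side $\mathbf1$. Its matrix is a principal submatrix of $\nabla^2H$ plus a nonnegative diagonal matrix. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse with positive diagonal. Hence $\sigma_j,\dots,\sigma_q$ increase strictly as $\lambda$ decreases.

*Positivity.* In phase $(j,1)$ with $j\ge1$, the score of $\alpha_j'$ is $-\lambda-2Af_j'(z_j)$. It lies in $(-\lambda,-\lambda+2\eta]$ while $z_j<u_j$, and equals $-\lambda$ at $z_j=u_j$. So $z$ remains on the arcs of (C2). In phase $(0,1)$, restrict attention for now to $z_0\le4$.

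In phase $(j,1)$, $\alpha_j=\sigma_j$ increases from zero. In phase $(j,2)$, $\alpha_j'=(\sigma_j-u_j/A)/2$ increases from zero, and $\alpha_j>\alpha_j'$. Afterwards $\sigma_j>5/A>|z_j|/A$. Thus all coefficients stay positive after entry. The LAR solution therefore satisfies the optimality conditions for (2.2), and $\sigma$ is admissible up to and including the end of the phase.

*Order of entry.* Let $i<j$ in either phase with index $j$. By (C2) and (C3), the scores with index $i$ are at most $\eta<\lambda$. If $j\le q$ and $\sigma_j\le5/A$, they are also at least
$$-\pi_i-\eta\ge-\pi_j+2\eta\ge-\lambda+\eta.$$
Hence, for $j\ge1$, phase $(j,1)$ ends with the entry of $\alpha_j'$ alone, and phase $(j,2)$ cannot end while $\sigma_j\le5/A$.

In phase $(j,2)$, the score of $\alpha_{j-1}$ is strictly the smallest inactive score. Against lower indices this follows from (C3). Against $\alpha_{j-1}'$, when $j\ge2$, it follows from $f_{j-1}'(0)<0$. So $\alpha_{j-1}$ enters next, alone, with score $-\lambda$.

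*The last phase.* In every phase, all $\pi_j\le\lambda+\eta$. By (C4), the path cannot reach $\lambda_*$ with $\sigma_0=0$, so phase $(0,1)$ begins above $\lambda_*$. In that phase all $\pi_j\ge\lambda_*-\eta$ as long as $z_0\le4$, and (C4) then gives $z_0\le3$. By continuity $z_0\le3$ throughout. At $\lambda_*$, (C4) gives $z_0\ge1$. ∎

**Proof of Lemma 4.** Suppose that on a closed interval $dv_{i-1}$ takes two consecutive integer values. By (3.2), the image of that interval under $v_i$ contains $[-1,1]$. For each cell there is then a closed subinterval whose image under $v_i$ is exactly that cell. These $d$ subintervals are disjoint, and on each of them $dv_i$ takes two consecutive integer values.

Starting where $v_0$ crosses $I_{d-1}$ and iterating gives the first claim. Starting from the $d$ intervals where $dv_0$ crosses $[0,1],\dots,[d-1,d]$ and iterating $m-1$ times gives the second. ∎

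**Proof of Lemma 5.** *Condition (C1).* Suppose $x_i^T\beta=0$ for all $i$. Both factors of (4.4) have a constant term, so every linear form in the exponents of either factor vanishes. This gives in turn $\sigma=0$, $\theta=0$, $h_i=0$, $v_1=\dots=v_m=0$, $v_0=0$, and $\xi=0$. Thus $\beta=0$. Since some $x_i$ is zero, the $x_i$ affinely span $\mathbb R^p$, and $\nabla^2\ell$ is positive definite. So are $\nabla^2H$ and $\nabla^2F$. Put
$$\bar\pi_j=(j+1)e^{-\sigma_j}/Z,\qquad Z=1+\sum_j(j+1)e^{-\sigma_j}.$$
The off-diagonal entries of $\nabla^2H$ are $-\bar\pi_i\bar\pi_j$. As $H,F\ge0$, (C1) holds.

*Conditions (C3) and (C4).* An admissible $\sigma$ is nonnegative and has $\|\sigma\|_1\le\ell(0)/\lambda_*=m^{O(1)}$. So $|\pi_j-\bar\pi_j|\le\eta$ for large $m$, and $\pi_j=\bar\pi_j$ when $\sigma_j=0$. Also $Z\le\lambda_*^{-2}$. If $i<j$, $\sigma_i=0$, and $\sigma_j\le5/A<1/(2q+2)$, then
$$\bar\pi_j-\bar\pi_i\ge\{(j+1)(1-\sigma_j)-j\}/Z\ge\lambda_*^2/2=10\eta.$$
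This proves (C3).

For (C4), use the identity $2^{z_0}=e^{\sigma_0}=(1-\sum_j\bar\pi_j)/\bar\pi_0$. If all $\bar\pi_j\le\lambda_*+2\eta$, it is at least $(\lambda_*+2\eta)^{-1}-q-1\ge3.9$. If all $\bar\pi_j\ge\lambda_*-2\eta$, it is at most $(\lambda_*-2\eta)^{-1}-q-1\le4.2$.

*The sawtooth.* After division by $2^{5d^2u^2}$, the terms of $E(u)$ and $O(u)$ are $2^{-5(j-du)^2}$. For $|u|\le4$, both normalized sums lie in $[2^{-5},2]$. When $du$ is an integer, the sum of its parity is at least $1$ and the other is at most $2/31$. Hence $\chi(u)=\frac12\log_2\{E(u)/O(u)\}$ satisfies
$$|\chi|\le3,\qquad\chi\ge\tfrac32\ \text{ if }du\text{ is even},\qquad\chi\le-\tfrac32\ \text{ if }du\text{ is odd}.\tag{A.2}$$
On $[-4,4]^2$ we also have
$$2^{-\mu}\le Q\le2^\mu,\qquad\frac{|\partial_uQ|}{Q\log2}\le40d^2,\qquad\frac{\partial_vQ}{Q\log2}=\tanh\{(v-\chi(u))\log2\}.$$

*Partial minimizers.* Fix $z_0,\dots,z_j\in[-4,4]$, where $j<q$. Minimize $F$ over the other, free, coordinates in the box where $|\theta-1|\le1/B$ and the rest lie in $[-4,4]$. We show that the free coordinates of the minimizer are interior. By convexity it is then the unconstrained partial minimizer.

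On the box, $w_i=2^{-\kappa i\theta}$ is within a factor $2$ of $2^{-\kappa i}$, and $w_{i+1}/w_i\le2^{-10}d^{-2}$. Uniformly in $m$,
$$\frac{(N_0+S)\,\partial_\theta F}{\log2}=m^2(2^{\theta-1}-2^{1-\theta})+O(1).$$
At $\theta=1\pm1/B$ the first term has the sign of $\theta-1$ and size at least $m^2/B$, which tends to infinity. So $\theta$ is interior.

Multiply the derivatives of $F$ in $h_i$ and $v_i$ by $(N_0+S)/(w_i\log2)$. The ridge term and the last sum in (4.2) contribute at most $m^{O(1)}2^{-m}\le0.01$ to these scaled derivatives. Put $T_i=2^{-\mu h_i}Q(v_{i-1},v_i)$.

The scaled derivative in $h_i$ is within $0.01$ of $\mu(2^{h_i}-T_i)$. It is positive for $h_i\ge1$ and negative for $h_i\le-1$. So a free $h_i$ lies in $(-1,1)$, its derivative vanishes, and $0.49\le T_i\le2.01$.

If $v_i$ is free, then so are $h_1,\dots,h_m$. The scaled derivative in $v_i$ therefore differs from
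$$T_i\tanh\{(v_i-\chi(v_{i-1}))\log2\}$$
by at most $2^{-10}\cdot40\cdot2.01+0.01<0.09$. When $|v_i-\chi(v_{i-1})|\ge1/2$, the displayed term has size at least $0.49/3>0.16$. Moving $v_i$ toward $\chi(v_{i-1})$ would then lower $F$ within the box. Hence every free $v_i$ satisfies
$$|v_i-\chi(v_{i-1})|<1/2,\tag{A.3}$$
and is interior by (A.2).

*Condition (C2).* Let $u_j$ be the coordinate $z_j$ of $\zeta_{j-1}(0)$, so that $\zeta_j(u_j)=\zeta_{j-1}(0)$ and $u_j\le4$. We check that $u_j>0$.

- If $z_j=\theta$, then $u_j\ge1-1/B$.
- If $z_j=h_i$, then $v=0$. As $Q(0,0)>1$, the derivative in $h_i$ is negative for $h_i\le0$.
- If $z_j=v_j$, then $v_{j-1}=0$, and $u_j>1$ by (A.2) and (A.3).

The arc $\zeta_q$ consists of the points $(0,\dots,0,\theta)$ with $0\le\theta\le u_q$. The other arcs lie in the box. The gradient bound follows from (4.3) and $\gamma\le2^{-B-m}$. Finally, (A.2) and (A.3) give (3.2) on $\zeta_0$. ∎

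**Proof of Lemma 6.** Some $a_l'$ is nonzero because $\chi$ is not within $1/8$ of a constant. Some $c_l$ is nonzero by (4.6). So if all linear forms in (4.7) vanish, then $\sigma=0$, $v=0$, and $\xi=0$. This proves positive definiteness. As $\nabla^2H$ is diagonal, (C1) holds.

On the cube, (4.5) and the choice of $w$ give, for $i\ge1$ and large $m$,
$$|w^{-m-i}\partial_iF-v_i+\chi(v_{i-1})|\le\tfrac38+\tfrac1{20}+m^{O(1)}w^m<\tfrac12.$$
As in the proof of Lemma 5, each free coordinate of a partial minimizer over the cube satisfies (A.3) and is interior. This gives the arcs, the inequality $u_j>1$, and (3.2). The gradient of $F$ is exponentially small on the cube, so (C2) holds.

We have $\pi_j=-\psi'(o-jh/m+\sigma_j)$, which is positive at $\sigma_j=0$. Suppose $i<j$, $\sigma_i=0$, and $0\le\sigma_j\le5/A=h/(2m)$. Then the argument of $\pi_j$ is smaller than that of $\pi_i$ by at least $h/(2m)$, and both lie in $\mathcal J$. This gives (C3).

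For large $m$, both $\lambda_*\pm\eta$ lie between $-\psi'(o+3h/4)$ and $-\psi'(o+h/4)$. So the bounds on $\pi_0$ alone give (C4).

Along the path, either $\sigma_j=0$, or $\sigma_j>0$ and $\pi_j\ge\lambda_*-\eta$. So the arguments of $\psi$ in $H$ lie in $[o-h,o+3h/4]$. Those in $F$ lie in $\mathcal J$ by construction. ∎

**Proof of Theorem 1.** Use Example 1, noting that $B+m=(2r+13)m$. Let $\beta^\circ(\lambda)$ be the path with $\xi$ held at zero. It is described by Lemmas 3 and 5. Along it,
$$\Delta(\lambda):=b_p-b_1=\frac{2^{-B\theta}U(v)}{N_0+S}-\gamma\alpha_q.$$
Put $\omega=2^{-B}/(8N_0)$. Then $2^{-B\theta}/(N_0+S)\ge2\omega$. Since $0\le\alpha_q\le\ell(0)/\lambda_*$, we also have $0\le\gamma\alpha_q\le\omega$ for large $m$. Hence
$$\Delta\ge\omega\ \text{ where }U\ge1,\qquad\Delta\le-\omega\ \text{ where }U\le-1.\tag{A.4}$$
By (4.3), $|\Delta|\le2\eta<\lambda_*$. From the first transition point on, $b_1=-\lambda$, so $|b_p|<\lambda$ exactly when $\Delta>0$. Both full paths follow $\beta^\circ$ as long as this holds.

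Up to the start of the last piece we have $v_0=0$, so $\Delta>0$ by (4.1). This proves (a). If the formula is unsatisfiable, then $\Delta>0$ on all of $[\lambda_*,\infty)$. Lemma 4 and the identity $\alpha_m-\alpha_m'=v_m/A$ complete (b).

Suppose the formula is satisfiable. By Lemma 4, $v$ lies in a satisfying box at some $\lambda_1>\lambda_*$, so $\Delta(\lambda_1)\le-\omega$. Thus CoxLAR(-ridge) adds predictor $p$ above $\lambda_1$, with score $-\lambda$. From then on its solution is the minimizer of
$$J(\beta)=L(\beta)+\lambda\mathbf1^T\beta.$$
At $\lambda_*$, the restricted path has $v_0\in[1,3]$, so $\Delta(\lambda_*)\ge\omega$.

Fix $\lambda\in\{\lambda_1,\lambda_*\}$, and let $\mathbf e_j$ denote the unit vectors. The gradient of $J$ at $\beta^\circ$ is $\Delta\mathbf e_p$, so convexity gives
$$J(\beta)\ge J(\beta^\circ)+\Delta\beta_p\quad\text{for all }\beta.\tag{A.5}$$
Along $\beta^\circ+t(\mathbf e_p-\mathbf e_1)$, only the ridge term and the factors $e^{c_l\xi}$ change. The derivative of $J$ at $t=0$ is $\Delta$. For $|t|\le1/\max_l|c_l|$, its second derivative is at most
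$$N_0^{-1}\partial_\xi^2S+2\gamma\le m^{O(1)}\omega,$$
because $\theta\ge1-1/B$. Since $|\Delta|\ge\omega$, there is a $t_0\le1/(2A)$ with $1/t_0=m^{O(1)}$ such that the point $\tilde\beta$ at $t=-t_0\operatorname{sign}(\Delta)$ satisfies $J(\tilde\beta)\le J(\beta^\circ)-|\Delta|t_0/2$. By (A.5),
$$J(\beta)\le J(\tilde\beta)\quad\Longrightarrow\quad\operatorname{sign}(\Delta)\,\beta_p\le-t_0/2.\tag{A.6}$$

At $\lambda_*$, (A.6) applies to the CoxLAR(-ridge) estimate and gives $\beta_p\le-t_0/2$.

At $\lambda_1$, the point $\tilde\beta$ is nonnegative, because $\alpha_q\ge\theta/A\ge t_0$. Therefore
$$J(\hat\beta)\le L(\hat\beta)+\lambda_1\|\hat\beta\|_1\le L(\tilde\beta)+\lambda_1\|\tilde\beta\|_1=J(\tilde\beta),$$
and (A.6) gives $\hat\beta_p(\lambda_1)\ge t_0/2$. In particular $\hat\beta$ has a further transition point above $\lambda_*$. Enlarging $C$ completes (c). ∎

**Proof of Corollary 1.** Apply Theorem 1 with $k=3$, $r=2$, and $\gamma=0$, padding the formula with unused variables. The data have polynomial length in unary. An algorithm for (i) decides satisfiability. So does one for (ii), with $\varepsilon=m^{-C}/3$.

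For (iii), take $\lambda_0=\lambda_*$ and the same $\varepsilon$. Run the algorithm for the time it is allowed when $K=p-1$. If it has not stopped, the formula is satisfiable. If it has, its output has polynomial size, and the formula is satisfiable exactly when the $p$th coordinate exceeds $m^{-C}/2$ somewhere. This can be checked in polynomial time. Indeed, the sign patterns of finitely many rational univariate polynomials on an interval can be listed in polynomial time (Basu, Pollack, and Roy (2006, Chapter 10)). ∎

**Proof of Theorem 2.** *Accuracy.* By strong convexity, $\hat\beta$ is Lipschitz with constant $\sqrt p/\gamma$. This justifies Step 1.

Since $\gamma I\preceq M\preceq\Lambda I$, the map $T_\lambda(\beta)=\operatorname{soft}(\beta-b(\beta)/\Lambda,\lambda/\Lambda)$ is a contraction with constant $1-\gamma/\Lambda$. Its fixed point is $\hat\beta(\lambda)$, so
$$(\gamma/\Lambda)\|\beta-\hat\beta(\lambda)\|\le\|\beta-T_\lambda(\beta)\|\le2\|\beta-\hat\beta(\lambda)\|.\tag{A.7}$$
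If the test on the $P_i$ is passed, then $\|P(t)-P(0)\|\le1/(8D)$ for complex $|t|\le5$. Lemma 1(a) and Lemma 2, with $t_0=1$, give on $[-1,1]$
$$\|G-\nabla\ell(P)\|/\Lambda\le(2nD+1)2^{-N}/\Lambda\le3\cdot2^{-N}.\tag{A.8}$$
If (2.4) also holds, then $\|P-T_\lambda(P)\|\le\sqrt p\,\tau+3\cdot2^{-N}\le\varepsilon\gamma/\Lambda$. By (A.7), $\|P-\hat\beta\|\le\varepsilon$.

*Intervals that are accepted.* Suppose an interval has no transition point in its interior and $23a\le\Gamma(c)$. By Lemma 1(b), $f(t)=\hat\beta(c+at)-\hat\beta(c)$ extends from $[-1,1]$ to $|t|<23$, with norm at most $1/(8D)$. The Schwarz lemma and Lemma 2 give, on $|t|\le10$,
$$\|P(t)-\hat\beta(c)\|\le\frac{10}{23}\cdot\frac1{8D}+2\cdot2^{-N}\le\frac1{8D},$$
since $2^{-N}\le1/(32D)$. Cauchy's estimates show that the test on the $P_i$ is passed. Lemma 2 also gives $\|P-\hat\beta\|\le2\cdot2^{-N}$ on $[-1,1]$. By (A.7) and (A.8), the left side of (2.4) is at most $7\cdot2^{-N}\le\tau$. So the interval is not split.

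*Counting.* Since $\lambda_{\max}\le nD$, Step 1 allows splitting on at most $N$ levels. On one level, consider the intervals that are split. Set aside the leftmost interval of that level, and the at most $K$ intervals with a transition point in their interior.

Each remaining interval has $23a>\Gamma(c)$. By Lemma 1(b), the integral of $\nu$ over it is at least
$$\frac{2\Gamma(c)}{23}\cdot\frac{\nu(c)}2=\frac{\sqrt\gamma}{368D}.$$
These intervals lie in $[2^{-N}\lambda_{\max},\lambda_{\max}]$. By Lemma 1(c) and the Cauchy-Schwarz inequality, the integral of $\nu$ over their union is at most $\{N\ell(0)\}^{1/2}$. So there are at most $368D\{N\ell(0)/\gamma\}^{1/2}$ of them. Each split creates two intervals, which gives the stated count.

*Cost per interval.* A convex function that can be evaluated to any precision in polynomial time can be minimized over a ball, to additive error $\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$ (Grötschel, Lovász, and Schrijver (1988, Section 4.3)). The objective in (2.2) can be so evaluated after subtracting the largest exponent in each risk set. Its minimizer has norm at most $\{2\ell(0)/\gamma\}^{1/2}$. Strong convexity converts objective error $\gamma60^{-2N}/2$ into distance $60^{-N}$.

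Interpolation is rational linear algebra. Each coordinate of (2.4) is decided by the signs of a fixed number of univariate polynomials, as in the proof of Corollary 1. So each interval takes polynomial time. Finally, $N$ and $\ell(0)$ are polynomial in the input length. ∎

**Proof of Theorem 3.** Fix an integer $r\ge7/\delta$. In Theorem 1 take $\gamma=2^{-(2r+13)m}$, $\lambda_0=\lambda_*$, and $\varepsilon=m^{-C}/3$. Then
$$\gamma^{-1/2+\delta}\le2^{(1-\delta)rm}.\tag{A.9}$$

For (a), take an unsatisfiable formula, so that $K=p-1$. By Theorem 1(b), the difference of two coordinates of any $\varepsilon$-path changes sign at least $2^{rm}$ times. A piecewise polynomial changes sign at most $\sum_{\rm pieces}(\mathrm{degree}+1)$ times, and (A.9) gives the claim.

For (b), suppose such an algorithm exists. Given a $k$-CNF formula in $V$ variables, take $m=\lceil V/r\rceil$. Run the algorithm for the time it is allowed when $K=p-1$. Declare the formula satisfiable if it fails to stop, or if its output exceeds $m^{-C}/2$. This decision is correct by Theorem 1. By (A.9) it takes time $2^{(1-\delta)V}V^{O(1)}=O(2^{(1-\delta/2)V})$ for every $k$, which contradicts SETH. ∎

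**Proof of Theorem 4.** Use Example 2, and let $\beta^\circ$ be the path with $\xi=0$ given by Lemmas 3 and 6. All arguments of $\psi$ along it lie in $\mathcal J$. So its scores are the same for the original $\psi$, and it is the restricted LAR and LASSO path for (2.5).

Along this path $b_p-b_1=w^{3m}U(v)$, which is smaller than $\lambda_*$ in absolute value for large $m$. Before the last piece $v_0=0$, so $U>0$ and predictor $p$ stays inactive. If the formula is far from satisfiable, (4.6) shows that it stays inactive on all of $[\lambda_*,\infty)$.

If the formula is satisfiable, Lemma 4 gives a $\lambda_1>\lambda_*$ at which $U<0$, so that $b_p(\beta^\circ(\lambda_1))<-\lambda_1$. The LAR therefore adds predictor $p$ above $\lambda_1$. Also $\beta^\circ(\lambda_1)$, the unique minimizer subject to $\beta_p=0$, is not a LASSO solution. Hence $\hat\beta_p(\lambda_1)\ne0$. Deciding whether predictor $p$ enters thus distinguishes the two cases in the PCP theorem. ∎
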